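\documentclass{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\mv}[1]{\langle#1\rangle}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bxip}{\hat{\bm{\xi}}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Hopfield model with planted patterns from a Markov chain teacher: when correlated examples beat independent ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
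Teacher-student theories of Boltzmann machines assume independent examples, although a Boltzmann machine produces its examples by running a Markov chain. We solve the Bayes-optimal Hopfield model with planted patterns when the training set is a single stationary run of the teacher, under block Gibbs sampling or Glauber dynamics, recorded at any interval. For every inverse temperature $\beta<1$ we prove a replica symmetric formula and obtain the limiting overlap and the learning threshold. Correlations can help. Consecutive Gibbs samples reach the threshold with less than a third of the examples needed under independence, and thinning the chain only does harm. Near criticality the threshold load is of order $(1-\beta)^3$ instead of $(1-\beta)^2$. For Glauber dynamics the best interval tends to about $2.18$ sweeps, while the correlation time diverges. At $\beta=1$ the comparison is reversed: $\sqrt N$ Gibbs samples give a random overlap, whose mean is smaller than with independent examples.
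\end{abstract}

\section{Introduction}

How many examples does a neural network need if they are successive states of another network? Should the teacher be left to forget one example before the next is recorded? Experience with Monte Carlo averages suggests that a correlated sample is worth a fraction of an independent one, and that this fraction vanishes near a critical point. On the other hand, the slow mode responsible for the correlations points along the very pattern that the student is looking for.

In this work we settle the competition between these two effects for the Hopfield model with planted patterns of Alemanno, Camanzi, Manzan and Tantari \cite{ACMT}.

That model goes back to \cite{BGST} and has been extended to dense networks and to several hidden units \cite{TT,TTT}, always with independent examples. For $M=\gamma N$ examples and $\beta<1$, the replica computation of \cite{ACMT} predicts a continuous transition at $\beta^{-1}=1+\sqrt\gamma$, that is at the load
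\[
\gamma_c^{\rm ind}=(1-\beta)^2/\beta^2 .
\]
Formulas of this type have been proved for spiked Gaussian matrices \cite{Mio} and generalized linear models \cite{BKMMZ}. The closest exact results with correlations are those of Zhang and Mondelli \cite{ZM}, for a Gaussian spike in correlated Gaussian noise, and of Tieplova, Lahiry and Barbier \cite{TLB}, for regression on autoregressive Gaussian covariates. In both, the correlation structure is given and does not depend on the signal.

A different line of work reconstructs Ising models from their dynamics \cite{BGS,GMM}, and Dutt, Lokhov, Vuffray and Misra \cite{DLVM} observed a large gain over independent samples far from equilibrium. These works concern the order of magnitude of the sample size. We know of no sharp threshold or exact learning curve for a pattern planted in a spin dynamics. Here we obtain both, at equilibrium, also when the updates between two examples are hidden.

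The model is defined in the rest of this Introduction. Section \ref{sec:results} gives its solution at extensive load, then the dependence on the sampling interval, and finally the behaviour at the critical temperature. Section \ref{sec:proofs} contains the proofs. They combine a discrete version of the adaptive interpolation of Barbier and Macris \cite{BM} with the Hamilton--Jacobi viewpoint of Mourrat \cite{Mou}. As in Reeves and Pfister \cite{RP}, the quantity we estimate is the effect of adding observations. This avoids replacing the whole dataset by a Gaussian one.

\medskip
Let the planted pattern $\bxip$ be uniform on $\{-1,1\}^N$. A machine with pattern $\bxi$ has the equilibrium law
\begin{equation}
\pi_{\bxi}(\bs)=z^{-1}\exp\Big(\frac\beta2\,x(\bxi,\bs)^2\Big),\qquad x(\bxi,\bs)=\frac{\bxi\cdot\bs}{\sqrt N},\qquad \bs\in\{-1,1\}^N .
\end{equation}
The training set $\bS=\bS_M=(\bs^0,\dots,\bs^M)$ is a stationary Markov chain with $\bs^0\sim\pi_{\bxip}$. Its kernel $P_{\bxip}$ is one of the following.
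\begin{itemize}
\item \emph{Gibbs sampler, recorded every $k$ steps.} One step draws the hidden unit $\tau\sim\cN(\sqrt\beta\,x(\bxip,\bs),1)$, and then new independent spins with means $\hat\xi_i\tanh(\sqrt{\beta/N}\,\tau)$. The value $k=\infty$ stands for independent examples, the setting of \cite{ACMT}.
\item \emph{Glauber dynamics, recorded every $\Delta>0$ sweeps.} Each spin is resampled at rate one from its conditional law under $\pi_{\bxip}$, and $\bs^\mu$ is the state at time $\mu\Delta$.
\end{itemize}
For $0<\beta<1$ we set $a=1-\beta$ and
\begin{equation}
(r,\rho)=(0,\beta^k)\quad\text{(Gibbs)},\qquad (r,\rho)=(e^{-\Delta},e^{-a\Delta})\quad\text{(Glauber)}.
\end{equation}
Here $\rho$ will be the limiting correlation of consecutive examples along $\bxip$, while $r$ is their correlation when the teacher has no weights. The kernel of such a teacher is $P_0(\bs,\bs')=\prod_i\frac12(1+rs_is_i')$, and $P_0(\bS)$ denotes the law of the corresponding stationary chain.

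The student knows $\beta$ and the sampler, and draws its pattern $\bxi$ from the posterior
\begin{equation}\label{eq:post}
\hat P(\bxi|\bS)=\frac{2^{-N}}{Z(\bS)}\frac{P(\bS|\bxi)}{P_0(\bS)},\qquad Z(\bS)=2^{-N}\sum_{\bxi}\frac{P(\bS|\bxi)}{P_0(\bS)} .
\end{equation}
We write $Q(\bw,\bw')=\bw\cdot\bw'/N$. Since $\bxip$ and $-\bxip$ generate the same data, the learning performance is $|Q(\bxi,\bxip)|$.

\section{Results}\label{sec:results}

\subsection{Learning by generalization from many correlated examples}

Write $\oint f=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$, and for $0\le u<1$ let
\[
f_u(\omega)=\sum_{j\in\mathbb Z}u^{|j|}e^{ij\omega}=\frac{1-u^2}{1-2u\cos\omega+u^2}.
\]
The sampler enters the solution only through the functions
\begin{equation}\label{eq:H}
\theta=\frac{f_\rho}{a f_r}-1,\qquad H(q)=\frac12\oint\big[\theta q-\log(1+\theta q)\big],\qquad R(q)=2H'(q)=\oint\frac{\theta^2q}{1+\theta q}.
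\end{equation}
With $z$ a standard Gaussian variable, we also put
\[
\psi(h)=\E\log\cosh(h+\sqrt h z)-h/2,\qquad \varphi(h)=2\psi'(h)=\E\tanh(h+\sqrt h z).
\]

\begin{thm}\label{thm:1}
Let $0<\beta<1$ and $M/N\to\gamma\in(0,\infty)$. For either sampler and any fixed interval,
\begin{equation}\label{eq:RS}
\lim_{N\to\infty}\frac1N\E\log Z(\bS)=\max_{q\in[0,1]}g(q),\qquad g(q)=\psi(\gamma R(q))-\frac\gamma2 qR(q)+\gamma H(q).
\end{equation}
The maximizer $m$ is unique and is the largest solution of $m=\varphi(\gamma R(m))$. Moreover
\[
|Q(\bxi,\bxip)|\longrightarrow m\quad\text{in probability}.
\]
The overlap $m$ is continuous in $\gamma$, and it is positive if and only if
\begin{equation}\label{eq:gc}
\gamma>\gamma_c:=\frac1{R'(0)}=\Big(\oint\theta^2\Big)^{-1}.
\end{equation}
\end{thm}

The threshold binds every student. Indeed, by Cauchy--Schwarz any estimator $\bw(\bS)$ with $|\bw|^2\le N$ satisfies $\E Q(\bw,\bxip)^2\le(\E Q(\bxi,\bxip)^2)^{1/2}$, which tends to zero if $\gamma\le\gamma_c$.

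In terms of $K=\theta/(1+\theta)$ the equation for the overlap becomes
\begin{equation}
m=\E\tanh(\hat m+z\sqrt{\hat m}),\qquad \hat m=\oint\frac{\gamma K^2m}{(1-K)(1-K+Km)} .
\end{equation}
Independent examples have $K\equiv\beta$, which gives the equations of \cite[Conjectures 1 and 2]{ACMT} with $m=q$. In general, each temporal frequency of the dataset acts as an independent example with its own inverse temperature $K(\omega)$. This can be negative, as it is at $\omega=\pi$ when $k=1$.

A central observation of \cite{ACMT} is that the posterior is itself a Hopfield model, with the examples as patterns. This duality survives with a modified Hebb rule. Define $\beta_0,\beta_1$ by
\begin{equation}\label{eq:J}
J:=\frac1{f_r}-\frac a{f_\rho}=\beta_0+2\beta_1\cos\omega ,
\end{equation}
and let $G(\bxi|\bS)$ be the Gibbs measure proportional to $e^{\mathcal H(\bxi,\bS)}$, where
\begin{equation}
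\mathcal H(\bxi,\bS)=\frac{\beta_0}{2N}\sum_{\mu=0}^M(\bxi\cdot\bs^\mu)^2+\frac{\beta_1}N\sum_{\mu=1}^M(\bxi\cdot\bs^{\mu-1})(\bxi\cdot\bs^\mu).
\end{equation}
These are the couplings proposed by Griniasty, Tsodyks and Amit \cite{GTA} for patterns learned in a fixed temporal order.

\begin{proposition}\label{prop:dual}
In the setting of Theorem \ref{thm:1}, $\E\KL\big(\hat P(\cdot|\bS)\,\|\,G(\cdot|\bS)\big)=o(N)$ and
\[
\lim_{N\to\infty}\frac1N\E\log\sum_{\bxi}e^{\mathcal H(\bxi,\bS)}=\log2+\frac\gamma2\oint\log(1+\theta)+\max g .
\]
\end{proposition}

This identifies the two measures at the level of entropy and free energy. We make no claim on the overlap of a sample from $G$, nor on the computational cost of sampling either measure.

\subsection{Sampling interval vs dataset size}

We first compare intervals at an equal number of recorded examples, so that discarded states cost nothing. Even so, the Gibbs sampler should not be thinned.

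\begin{proposition}\label{prop:gibbs}
For the Gibbs sampler,
\begin{equation}
\gamma_c=(1-\beta)^2\Big(\beta^2+\frac{2\beta^{2k}}{1-\beta^{2k}}\Big)^{-1}.
\end{equation}
In particular $\gamma_c=\frac{1-\beta^2}{3-\beta^2}\gamma_c^{\rm ind}<\frac13\gamma_c^{\rm ind}$ for $k=1$, and $\gamma_c\sim k(1-\beta)^3$ as $\beta\uparrow1$ for finite $k$. At any fixed $\beta$ and $\gamma$, the overlap $m$ is nonincreasing in $k\in\{1,2,\dots,\infty\}$, and strictly decreasing as long as it is positive.
\end{proposition}

\begin{proof}
The formula is Parseval's identity for $\theta=f_\rho/a-1$. If $k<k'$ then $\rho'<\rho$, and $\theta_{k'}$ is the convolution of the nonconstant function $\theta_k$ with the positive probability kernel $f_{\rho'/\rho}$. For $q\in(0,1]$ the map $\theta\mapsto\theta^2q/(1+\theta q)$ is strictly convex on $(-1,\infty)$. Jensen's inequality gives $R_k(q)>R_{k'}(q)$. Hence any positive solution of $q=\varphi(\gamma R_{k'}(q))$ lies strictly below a solution of $q=\varphi(\gamma R_k(q))$.
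\end{proof}

Under Glauber dynamics very frequent examples are almost copies of each other, and the optimum is at an intermediate interval.

\begin{proposition}\label{prop:glauber}
For Glauber dynamics and every $\beta\in(0,1)$, the function $\Delta\mapsto\gamma_c$ attains its minimum on $(0,\infty)$, and $\min_\Delta\gamma_c<\gamma_c^{\rm ind}$. As $\beta\uparrow1$ the minimizers converge to the positive root $\Delta_0=2.177\ldots$ of $\sinh\Delta=2\Delta$, and
\[
\min_\Delta\gamma_c\sim\Delta_0\coth^2(\Delta_0/2)\,(1-\beta)^3\approx3.43\,(1-\beta)^3 .
\]
\end{proposition}

\begin{proof}
The Fourier coefficients of $f_\rho/f_r$ are $c_0$ and $c_1\rho^{|j|-1}$ for $j\ne0$, where
\[
c_0=1-\frac{2r(\rho-r)}{1-r^2}\in(0,1),\qquad c_1=\frac{(\rho-r)(1-r\rho)}{1-r^2}.
\]
Therefore
\begin{equation}\label{eq:gcG}
\frac{a^2}{\gamma_c}=(c_0-a)^2+\frac{2c_1^2}{1-\rho^2}.
\end{equation}
The right side tends to $0$ as $\Delta\to0$. As $\Delta\to\infty$ it equals $\beta^2+(2+o(1))\rho^2$, because $r=o(\rho)$. This proves the first statement.

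As $a\to0$, \eqref{eq:gcG} gives $a^3/\gamma_c\to\tanh^2(\Delta/2)/\Delta$ locally uniformly. Since $c_1$ increases with $\rho\le1$, we have $c_1\le\tanh(\Delta/2)$. Also $2a/(1-\rho^2)\le\Delta^{-1}+2a$. Thus $a^3/\gamma_c\le\tanh^2(\Delta/2)/\Delta+3a$ for all $\Delta$. The limit function vanishes at $0$ and $\infty$, and its only critical point is $\Delta_0$.
\end{proof}

At the optimum the correlation $\rho$ tends to one as $\beta\uparrow1$. The limit $\Delta\to0$ at fixed duration can also be solved.

\begin{thm}\label{thm:2}
Let $0<\beta<1$, and let the student observe the whole Glauber trajectory on $[0,T]$, with $T/N\to\gamma\in(0,\infty)$. Read the ratio in \eqref{eq:post} as a density of path measures. Then the conclusions of Theorem \ref{thm:1} hold with $R=2H'$ and
\begin{equation}\label{eq:H0}
H(q)=\frac{\big(\sqrt{a^2+(1-a^2)q}-a\big)^2}{4a},\qquad \gamma_c=\frac1{R'(0)}=\frac{4(1-\beta)}{(2-\beta)^2}\,\gamma_c^{\rm ind}.
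\end{equation}
\end{thm}

At every $\beta<1$, learning thus starts after fewer sweeps than it would take independent examples. This advantage does not extend to large loads, since $R(1)=(1-\beta/2)\beta^2/a$ is below the independent value $\beta^2/a$.

\subsection{Learning from a critical teacher}

All these thresholds vanish at $\beta=1$, which separates the two regimes studied in \cite{ACMT}. There each example has an overlap of order $N^{-1/4}$ with the signal \cite{EN}, and the relevant size is $\sqrt N$. Up to a logarithm, this scale is known from exact recovery in critical block spin models with independent samples \cite{LS}. Let $X$ be the stationary solution of $dX_t=-\frac13X_t^3\,dt+\sqrt2\,dB_t$, whose marginal density is proportional to $e^{-x^4/12}$.

\begin{thm}\label{thm:3}
Let $\beta=1$ and $M/\sqrt N\to\alpha\in(0,\infty)$. For the Gibbs sampler, $|Q(\bxi,\bxip)|$ converges in law to
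\[
\varphi\Big(\int_0^\alpha X_{kt}^2\,dt\Big)\quad\text{if }k<\infty,\qquad\qquad \varphi\big(\alpha\,\E X_0^2\big)\quad\text{if }k=\infty .
\]
\end{thm}

For finite $k$ the overlap is not self-averaging, because the dataset spans finitely many relaxation times. Since $\varphi$ is strictly concave (Lemma \ref{lem:scalar}), its mean is strictly smaller than for $k=\infty$. Independent examples, the worst choice in Proposition \ref{prop:gibbs}, are now the best on average.

\section{Proofs}\label{sec:proofs}

We fix some notation, prove Theorem \ref{thm:1} from five lemmas, prove the lemmas, and then turn to the other statements. We take $\beta<1$ until the proof of Theorem \ref{thm:3}. Constants $C$ do not depend on $N$. Two symmetries are used throughout. By the gauge transformation $s_i\to\hat\xi_is_i$ we may take $\bxip=\bm1$. By the Nishimori identity, $\bxip$ and independent posterior samples (replicas) are i.i.d.\ given the data.

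\emph{Side information.} We let the student also observe $U_h=h\bxip+B_h$, where $B$ is an independent Brownian motion in $\mathbb R^N$. Let $\mv{\cdot}$ be the posterior given $(\bS_M,U_h)$, with mean $\bb=\bb_h$ and covariance $\Gamma$. With $Q=Q(\bxi,\bxip)$, set
\[
F(M,h)=\frac1N\E\log\Big(2^{-N}\sum_{\bxi}\frac{P(\bS_M|\bxi)}{P_0(\bS_M)}e^{\bxi\cdot U_h-Nh/2}\Big),\qquad \bar q=\E\mv Q,\qquad V=\E\mv{|Q-\bar q|}.
\]
Write $\|\Gamma\|$ for the Hilbert--Schmidt norm. Gaussian integration by parts gives the standard identities (see e.g.\ \cite{BM})
\begin{equation}\label{eq:immse}
\partial_hF=\bar q/2,\qquad \partial_h\bar q=\E\|\Gamma\|^2/N .
\end{equation}
Two replicas have $\mv{Q(\bxi^1,\bxi^2)}=|\bb|^2/N$, and the posterior variance of their overlap satisfies
\begin{equation}\label{eq:thermal}
\frac{\|\Gamma\|^2}{N^2}\le\Var_{\mv{\cdot}}Q(\bxi^1,\bxi^2)=\frac{\|\Gamma\|^2+2\bb\cdot\Gamma\bb}{N^2}\le\frac{3\|\Gamma\|}N .
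\end{equation}
The moments $\E\mv{Q^p}=N^{-p}\E|\mv{\bxi^{\otimes p}}|^2$ can only increase when data are added.

\emph{A block of new examples.} Fix $n$. For $1\le j\le n$ and a pattern $\bxi$, put
\[
\bm\eta^j=\frac{\bs^{M+j}-r\bs^{M+j-1}}{\sqrt{1-r^2}},\qquad y_j=\frac{\bxi\cdot\bm\eta^j}{\sqrt N},\qquad \Lambda_{\bxi}=\prod_{j=1}^nL_{\bxi}(\bs^{M+j-1},\bs^{M+j}),\qquad L_{\bxi}=\frac{P_{\bxi}}{P_0}.
\]
The variables $x_j=x(\bxi,\bs^{M+j})$ satisfy $x_j=rx_{j-1}+\sqrt{1-r^2}\,y_j$. Let $\PP^\circ$ be the law under which $(\bxip,\bS_M,U_h)$ is as before, but the block is generated from $\bs^M$ by $P_0$. Under $\PP^\circ$, given the past, the $N$ vectors $(\eta_i^j)_{j\le n}$ are independent, bounded and centered, with identity covariance. The central limit theorem (CLT) therefore applies to any fixed number of sums $\bw\cdot\bm\eta^j/\sqrt N$, uniformly in $\bw\in[-1,1]^N$.

Call \emph{Gaussian chain} the autoregression $x_j\sim\cN(\rho x_{j-1},(1-\rho^2)/a)$. Let $\lambda(x,\cdot)$ be the density of its kernel with respect to $\cN(rx,1-r^2)$. Then $\lambda_n(x_0,y)=\prod_j\lambda(x_{j-1},x_j)$ is the density, with respect to $\cN(0,I_n)$, of the law of $y$ in the Gaussian chain started at $x_0$. In this chain $y_j\sim\cN(vx_{j-1},\sigma^2)$ given the past, where
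\begin{equation}\label{eq:sigma}
v=\frac{\rho-r}{\sqrt{1-r^2}},\qquad\sigma^2=\frac{1-\rho^2}{a(1-r^2)},\qquad\log\sigma^2=\oint\log(1+\theta).
\end{equation}
The last identity follows from $\oint\log f_u=\log(1-u^2)$. If $x_0\sim\cN(0,1/a)$, then $(y_j)$ is stationary with spectral density $1+\theta$.

\begin{proof}[Proof of Theorem \ref{thm:1}]
Let $H^*(u)=\max_{q\in[0,1]}(uq/2-H(q))$. Since $H$ is convex, $H^*(R(q))=qR(q)/2-H(q)$. Define
\[
g_h(q)=\psi(h+\gamma R(q))-\gamma H^*(R(q)),
\]
so that $g_0=g$. By Lemma \ref{lem:scalar}, $g_h$ has a unique maximizer $m(\gamma,h)$, and $m=m(\gamma,0)$ has the stated properties. It remains to find the free energy and the overlap.

\emph{Step 1: $F(M,h)\to\max g_h$ for every $h\ge0$.} Fix $n$ and put $\delta=n/N$. By Lemma \ref{lem:block}, rounding $M$ to a multiple $pn$ changes $F$ by $O(1/N)$. Write $F_j,\bar q_j,V_j$ for the functions of $h$ at size $jn$. The same lemma gives, for large $N$,
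\begin{equation}\label{eq:HJ}
\big|F_j-F_{j-1}-\delta H(\bar q_{j-1})\big|\le\delta\,\mathcal E_j,\qquad \mathcal E_j=\varepsilon_n+C_nV_{j-1},
\end{equation}
where $\varepsilon_n\to0$ as $n\to\infty$. Also $F_0=\psi+O(1/N)$. Indeed $N(F_0-\psi)$ is the mean relative entropy of the law of $\bs^0$ given $U_h$ with respect to the uniform law, which is bounded by convexity and Lemma \ref{lem:sampler}(a).

For the upper bound, set $h_p=h$ and define backwards
\[
q_j=\bar q_{j-1}(h_j),\qquad h_{j-1}=h_j+\delta R(q_j).
\]
By \eqref{eq:immse}, $F_{j-1}$ is convex and $F_{j-1}(h_{j-1})\ge F_{j-1}(h_j)+\delta R(q_j)q_j/2$. Together with \eqref{eq:HJ} this gives
\[
F_j(h_j)-F_{j-1}(h_{j-1})\le-\delta H^*(R(q_j))+\delta\,\mathcal E_j(h_j).
\]
The average of the numbers $R(q_j)$ equals $R(q)$ for some $q\in[0,1]$. Summing over $j$, and using the convexity of $H^*$ and $p\delta\to\gamma$, we get
\begin{equation}\label{eq:up}
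F_p(h)\le\max g_h+\delta\sum_j\mathcal E_j(h_j)+o(1).
\end{equation}
For the lower bound, fix $q$ and take instead $h_{j-1}=h_j+\delta R(q)$. We use the tangent of $F_{j-1}$ at $h_{j-1}$, and the inequality $H(q')-R(q)q'/2\ge-H^*(R(q))$ at $q'=\bar q_{j-1}(h_j)$. This yields
\begin{equation}\label{eq:low}
F_p(h)\ge g_h(q)-\delta\sum_j\Big[\mathcal E_j(h_j)+\frac{R(q)}2\big(\bar q_{j-1}(h_{j-1})-\bar q_{j-1}(h_j)\big)\Big]-o(1).
\end{equation}

Now average \eqref{eq:up} and \eqref{eq:low} over $h$ in an interval of length $\epsilon$. In both constructions $h\mapsto h_j$ is bounded and has derivative at least one, because $R$ and $\bar q_{j-1}$ are nondecreasing. By Lemma \ref{lem:conc}, the average of $\mathcal E_j(h_j)$ is then $\varepsilon_n+o(1)$, uniformly in $j$. The last difference in \eqref{eq:low} has average at most $\delta R(q)/\epsilon$, since $0\le\bar q\le1$. Finally, $F$ and $g_h$ are $\frac12$-Lipschitz in $h$. We conclude by letting $N\to\infty$, then $n\to\infty$, then $\epsilon\to0$.

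By the envelope theorem, $\partial_h\max g_h=m(\gamma,h)/2$. The convexity of $F$ then implies
\begin{equation}\label{eq:qh}
\bar q(M,h)\to m(\gamma,h)\qquad\text{for every }h>0 .
\end{equation}

\emph{Step 2: upper bound on the overlap.} Fix $\epsilon>0$. Lemma \ref{lem:conc} provides $h_N\in[\epsilon,2\epsilon]$ with $V(M,h_N)\to0$. By monotonicity of the moments and \eqref{eq:qh}, at $h=0$ we have $\limsup\E\mv{Q^{2p}}\le m(\gamma,2\epsilon)^{2p}$ for all $p$. Letting $\epsilon\to0$ and using Markov's inequality with large $p$, we obtain $|Q|\le m+o(1)$ in probability.

\emph{Step 3: lower bound on the overlap.} It now suffices to show that $\liminf\E\mv{Q^2}\ge m^2$ at $h=0$. We show that the student can simulate the side information. By the chain rule for mutual information,
\[
\sum_{t<M}I(U_h;\bs^{t+1}\,|\,\bS_t)\le I(U_h;\bxip)\le Nh/2 .
\]
Average over $t\in[M-\epsilon N,M)$ and $h\in[\epsilon^2,2\epsilon^2]$, and let $\epsilon=\epsilon_N\to0$ slowly enough. Using Lemma \ref{lem:conc}, \eqref{eq:qh} and the monotonicity of $\bar q$, we find $t=t_N<M$ and $h=h_N$ with
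\begin{equation}\label{eq:good}
I(U_h;\bs^{t+1}\,|\,\bS_t)\to0,\qquad V(t,h)\to0,\qquad\bar q(t,h)\to m .
\end{equation}
Draw $U'$ from the law of $U_h$ given $\bS_t$, conditionally independently of everything else. Let $\bb$ and $\bb'$ be the posterior mean evaluated at $(\bS_t,U_h)$ and at $(\bS_t,U')$. By \eqref{eq:good} and \eqref{eq:thermal}, $|\bb|^2/N$ and $|\bb'|^2/N$ tend to $m$, and $\E\|\Gamma\|/N\to0$. For $\bw\in\{\bb,\bb'\}$, conditioning on $(\bS_t,U_h,U')$ gives $\E Q(\bw,\bxip-\bb)^2\le\E\|\Gamma\|/N$. Hence, in probability,
\begin{equation}\label{eq:cs}
Q(\bb,\bxip)\to m,\qquad|Q(\bb',\bxip)|=|Q(\bb',\bb)|+o(1)\le m+o(1).
\end{equation}

Consider the block of length one after time $t$, and let $\chi(\bw)=\exp(-(\bw\cdot\bm\eta^1)^2/2N)$. By \eqref{eq:good} and Pinsker's inequality, $(\bS_{t+1},U_h)$ and $(\bS_{t+1},U')$ are at vanishing total variation distance. Thus $\E\chi(\bb)-\E\chi(\bb')\to0$.

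To compute these means, let $c=Q(\bw,\bxip)$ and evaluate $x_0,y_1$ at $\bxip$. Under $\PP^\circ$, given the past, the pair $(y_1,\bw\cdot\bm\eta^1/\sqrt N)$ is asymptotically centered Gaussian, with variances $1,m$ and covariance $c$. By Lemma \ref{lem:sampler}(b), passing to the true law amounts in the limit to a tilt by $\lambda_1(x_0,y_1)$. The second coordinate becomes $\cN(cvx_0,\,m+c^2(\sigma^2-1))$. So $\E\chi(\bw)=\E\Phi(c^2,x_0)+o(1)$, where
\[
\Phi(u,x)=\frac1{\sqrt{1+m+u(\sigma^2-1)}}\exp\Big(-\frac{uv^2x^2}{2(1+m+u(\sigma^2-1))}\Big).
\]
Since $\sigma^2>1$ by Lemma \ref{lem:scalar}, $\Phi$ is strictly decreasing in $u$. As $x_0$ is tight, \eqref{eq:cs} and the asymptotic equality of the two means force $|Q(\bb',\bxip)|\to m$.

Finally, draw $\bxi'$ from the posterior evaluated at $(\bS_t,U')$. Given $\bS_t$, it is a sample of $\hat P(\cdot|\bS_t)$ independent of $\bxip$. By Jensen's inequality, $\E Q(\bxi',\bxip)^2\ge\E Q(\bb',\bxip)^2\to m^2$. Increasing $t$ to $M$ can only increase the second moment, and the proof is complete.
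\end{proof}

We will use several times the following consequence of Markov's inequality:
\begin{equation}\label{eq:tail}
Y>0,\quad\E Y\le1\qquad\Longrightarrow\qquad\E(\log_+Y)^2\le2 .
\end{equation}

\begin{lemma}\label{lem:sampler}
With $x_j,y,L,\Lambda$ evaluated at $\bxip$, the following hold.
\begin{itemize}
\item[(a)] $x_0$ converges to $\cN(0,1/a)$ with all moments, and $\log(2^N\pi_{\bxip}(\bs^0))$ is bounded in $L^2$.
\item[(b)] For every $n$, $\lim_{\kappa\to\infty}\limsup_{N}\E^\circ|\Lambda-\lambda_n(x_0,y)\wedge\kappa|=0$.
\item[(c)] Under the true law, $\log L(\bs^0,\bs^1)$ is bounded in $L^2$, $\E\log L\to H(1)$ and $\E x_0x_1\to\rho/a$.
\item[(d)] $P_{\bxi}(\bs,\bs')\ge e^{-CN}$ and $\|P_{\bxi}^\ell(\bs,\cdot)-\pi_{\bxi}\|_{\rm TV}\le N\rho^\ell$ for all $\bs,\bs'$ and $\ell\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\bxip=\bm1$, and write $x'=x(\bm1,\bs')$.

(a) Under the uniform law, $\E e^{cx^2/2}=\E\cosh^N(\sqrt{c/N}z)\le(1-c)^{-1/2}$ for $0\le c<1$. Taking $c\in(\beta,1)$, the claim follows from the CLT and uniform integrability. The same argument proves (c) and \eqref{eq:onestep} below for $k=\infty$, where (d) is immediate.

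(b) We first show that, for any deterministic sequence $\bs$ with $x(\bm1,\bs)\to x$ and for $\bs'\sim P_0(\bs,\cdot)$,
\begin{equation}\label{eq:onestep}
\big(\lambda(x,x')-L(\bs,\bs')\big)_+\to0\quad\text{in probability}.
\end{equation}

\emph{Gibbs sampler.} Let $\tau$ be the last of the $k$ hidden units. Then $L(\bs,\bs')$ is the average, over the law of $\tau$ given $\bs$, of
\[
\mathcal L=e^{\sqrt\beta\tau x'}\cosh^{-N}(\sqrt{\beta/N}\,\tau).
\]
By the CLT, each step acts in the limit as $x\mapsto\beta x+\cN(0,1+\beta)$. So $\tau$ converges in law to a variable $\tau_\infty$ such that $\sqrt\beta\tau_\infty+z\sim\cN(\rho x,(1-\rho^2)/a)$, with $z$ independent. Along any sequence on which $x'$ converges, Fatou's lemma gives $\liminf L\ge\E e^{\sqrt\beta\tau_\infty x'-\beta\tau_\infty^2/2}=\lambda(x,x')$. As $x'$ is tight, \eqref{eq:onestep} follows.

\emph{Glauber dynamics.} Let $u_i=N^{-1}\sum_{l\ne i}s_l$. Spin $i$ flips at rate $\frac12(1-s_i\tanh\beta u_i)=e^{-\beta s_iu_i}/(2\cosh\beta u_i)$, and this flip changes $x^2$ by $-4s_iu_i$. The density of the path on $[0,\Delta]$ with respect to the free dynamics, whose flip rates are $\frac12$, is therefore given by
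\begin{equation}\label{eq:girs}
\log\mathcal L=\frac\beta4\big(x(\Delta)^2-x(0)^2\big)-\sum_{\rm flips}\log\cosh\beta u_i+\frac12\int_0^\Delta\sum_is_i\tanh\beta u_i\,dt .
\end{equation}
The ratio $L$ is the free conditional expectation of $\mathcal L$ given $(\bs,\bs')$.

Under the free dynamics $x(t)$ has bounded moments. The sum over flips differs from its compensator $\frac12\int\sum_i\log\cosh\beta u_i\,dt$ by a martingale of variance at most $C\,\E\int\sum_iu_i^4\,dt=O(1/N)$. Moreover $\sum_is_iu_i=x^2-1$, $\sum_iu_i^2=x^2+(1-2x^2)/N$ and $\sum_i|u_i|^3\le C(1+|x|^3)/\sqrt N$. By Taylor expansion, $\log\mathcal L-\mathcal A\to0$ in probability, where
\[
\mathcal A=\frac\beta4\big(x(\Delta)^2-x(0)^2\big)+\frac{1-a^2}4\int_0^\Delta x(t)^2dt-\frac{\beta\Delta}2 .
\]
By the Girsanov and It\^o formulas, $e^{\mathcal A}$ is the density of the process $dx=-ax\,dt+\sqrt2\,dB$ with respect to the Ornstein--Uhlenbeck (OU) process $dx=-x\,dt+\sqrt2\,dB$. Its mean under the OU bridge from $x$ to $x'$ is thus $\lambda(x,x')$.

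Given $(\bs,\bs')$, the free spin paths are independent. The conditional mean of $s_i(t)$ is an odd function of the two signs $(s_i,s_i')$, so it is linear in them. It is therefore the best linear predictor for a stationary process with covariance $e^{-|t-t'|}$, exactly as for the OU process. The conditional covariance depends only on $s_is_i'$. When $Q(\bs,\bs')\to r$, which holds in probability, its average over $i$ tends to the covariance of the prediction error, which is that of the OU bridge.

Apply the CLT in the Hilbert space $L^2[0,\Delta]$ to each of the four groups of i.i.d.\ bounded paths. Whenever $Q(\bs,\bs')\to r$ and $x'$ converges, the conditional law of $x(\cdot)$ converges to the OU bridge. So the conditional mean of $e^{\mathcal A}\wedge\kappa$ converges to its bridge value, which increases to $\lambda(x,x')$ as $\kappa\to\infty$. Since $\mathcal L\wedge\kappa-e^{\mathcal A}\wedge\kappa\to0$ in $L^1$, we obtain \eqref{eq:onestep}.

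For both samplers, \eqref{eq:onestep} holds uniformly for bounded $x$, since the sequence was arbitrary. The $x_j$ are tight under $\PP^\circ$, so $(\lambda_n-\Lambda)_+\to0$ in probability. Now
\[
\E^\circ|\Lambda-\lambda_n\wedge\kappa|=1-\E^\circ(\lambda_n\wedge\kappa)+2\E^\circ(\lambda_n\wedge\kappa-\Lambda)_+ .
\]
The last term vanishes, and $\lim_\kappa\lim_N\E^\circ(\lambda_n\wedge\kappa)=1$ by the CLT. This proves (b).

(c) Under the true stationary law, $\log\mathcal L$ is bounded in $L^2$ by (a). For the Gibbs sampler use $|\log\mathcal L|\le|\tau x'|+\tau^2$. For Glauber dynamics use \eqref{eq:girs} and the same martingale bound, the rates being at most one. Both $1/L$ and $L/\mathcal L$ have mean one, and
\[
|\log L|\le\log_+(1/L)+\log_+(L/\mathcal L)+|\log\mathcal L| .
\]
So \eqref{eq:tail} gives the $L^2$ bound. By (b), under the true law $(x_0,x_1)$ converges to the stationary Gaussian chain and $\log L-\log\lambda\to0$ in probability. Uniform integrability and \eqref{eq:sigma} give $\E x_0x_1\to\rho/a$ and $\E\log L\to\frac12(\oint\theta-\log\sigma^2)=H(1)$.

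(d) In a Gibbs step the field $\sqrt{\beta/N}|\tau|$ is at most $2$ with probability at least $\frac12$. In Glauber dynamics, with probability $(\Delta e^{-\Delta})^N$ each spin is updated exactly once, in a field at most $1$. This gives the lower bound. Next, run two copies with the same Gaussian noise, clocks and uniform variables. If their Hamming distance is $d$, a resampled spin disagrees with probability at most $\beta d/N$. The mean distance therefore contracts by $\beta$ in a Gibbs step, and by $e^{-at}$ in Glauber time $t$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $D_n=N[F(M+n,h)-F(M,h)]$. Then $0\le D_n\le Cn$. There are $\varepsilon_n\to0$ and $C_n<\infty$ such that, for each $n$, all large $N$ and all $M,h$,
\[
\big|D_n/n-H(\bar q(M,h))\big|\le\varepsilon_n+C_nV(M,h).
\]
\end{lemma}

\begin{proof}
Given $(\bS_M,U_h)$, the true law of the block has density $\mv\Lambda$ with respect to $\PP^\circ$. Hence $D_n=\E^\circ\mv\Lambda\log\mv\Lambda$. By Jensen's inequality, the Nishimori identity and Lemma \ref{lem:sampler}(c),
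\begin{equation}\label{eq:ui}
0\le D_n\le n\,\E\log L\le Cn,\qquad\E^\circ\mv\Lambda(\log_+\mv\Lambda)^2\le Cn^2 .
\end{equation}
Arguing by contradiction, it suffices to find $\varepsilon_n\to0$ such that $\limsup|D_n/n-H(q)|<\varepsilon_n$ along every sequence $(N,M,h)$ with $N\to\infty$, $V\to0$ and $\bar q\to q$.

Let $\nu_N$ be the law of $x_0=x(\bxi,\bs^M)$ under $\mv\cdot$. By the Nishimori identity, $\E\nu_N$ converges to $\cN(0,1/a)$. The random measures $\nu_N$ are therefore tight. Along a subsequence they converge in law to a random measure $\nu$ with $\E\nu=\cN(0,1/a)$.

The overlaps of distinct replicas tend to $q$. By the CLT, the vectors $y$ attached to replicas $\bxi^1,\dots,\bxi^p$ converge jointly to $\sqrt q\,z^0+\sqrt{1-q}\,z^l$, $l\le p$. Here $z^0,z^1,\dots$ are independent standard Gaussian vectors in $\mathbb R^n$, independent of $\nu$ and of the values of $x_0$. This identifies the limit of every moment of the bounded variable $\mv{\lambda_n\wedge\kappa}$. By the Nishimori identity, Lemma \ref{lem:sampler}(b) holds with a replica in place of $\bxip$. Letting $\kappa\to\infty$, we find that $\mv\Lambda$ converges in law to
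\[
\Xi=\int\nu(dx)\,\E_{z^1}\lambda_n\big(x,\sqrt q\,z^0+\sqrt{1-q}\,z^1\big).
\]
By \eqref{eq:ui}, $D_n\to\E\,\Xi\log\Xi$.

Given $\nu$, draw $x_0\sim\nu$, then $y$ from the Gaussian chain, and put $Y=\sqrt q\,y+\sqrt{1-q}\,z^1$. The pair $(z^0,\sqrt q\,z^0+\sqrt{1-q}\,z^1)$ is exchangeable. So $\Xi$, as a function of $z^0$, is the density of $Y$ given $\nu$ with respect to $\cN(0,I_n)$. Unconditionally $x_0\sim\cN(0,1/a)$, and thus $Y\sim\cN(0,I+q\Theta_n)$, where $\Theta_n$ is the Toeplitz matrix with symbol $\theta$. The chain rule for relative entropy gives
\[
\E\,\Xi\log\Xi=\frac12\tr\big[q\Theta_n-\log(I+q\Theta_n)\big]+I(\nu;Y).
\]
By data processing and \eqref{eq:sigma},
\[
0\le I(\nu;Y)\le I(x_0;y)=\frac12\log\det(I+\Theta_n)-\frac n2\oint\log(1+\theta).
\]
Szeg\H o's theorem \cite{GS} states that $n^{-1}\tr\phi(\Theta_n)\to\oint\phi(\theta)$ for every continuous $\phi$ on $[\min\theta,\max\theta]$. Here $\min\theta>-1$. Hence the last bound is $o(n)$, and the trace term is $nH(q)+o(n)$, uniformly in $q$ by equicontinuity.
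\end{proof}

\begin{lemma}\label{lem:var}
Let $\mathcal I(h)=-\log\PP(\bxip\,|\,\bS_M,U_h)$. For fixed $A$, uniformly in $M\le AN$ and $h\le A$, we have $\Var\mathcal I(h)\le CN\log^2N$.
\end{lemma}

\begin{proof}
We have
\[
\mathcal I=\log\sum_{\bxi}\frac{P(\bS|\bxi)}{P(\bS|\bxip)}e^{(\bxi-\bxip)\cdot U_h}.
\]
By the Gaussian Poincar\'e inequality, its variance given $(\bxip,\bS)$ is at most $4hN$. Let $\mathcal G_t=\sigma(\bxip,\bs^0,\dots,\bs^t)$. By gauge symmetry $\E[\mathcal I|\mathcal G_{-1}]$ is constant. It remains to bound each increment of the martingale $\E[\mathcal I|\mathcal G_t]$ by $C\log N$ in $L^2$.

Choose $1\le\ell\le C\log N$ with $\rho^\ell\le N^{-3}$. Let $\mathcal W$ consist of the examples with index in $[t,t+\ell)$, and let $\mathcal R$ be the remaining data, including $U_h$. Put $\mathcal I_t=-\log\PP(\bxip|\mathcal R)$. By Bayes' rule and the Markov property,
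\[
e^{\mathcal I_t-\mathcal I}=\frac{\PP(\mathcal W|\bxip,\mathcal R)}{\PP(\mathcal W|\mathcal R)}
=\prod_{j=t}^{t+\ell}L_{\bxip}(\bs^{j-1},\bs^j)\cdot\frac{P_0^{\ell+1}(\bs^{t-1},\bs^{t+\ell})}{P_{\bxip}^{\ell+1}(\bs^{t-1},\bs^{t+\ell})}\cdot\frac{P_0(\mathcal W|\bs^{t-1},\bs^{t+\ell})}{\PP(\mathcal W|\mathcal R)} .
\]
If $t=0$, transitions from $\bs^{-1}$ are read as the stationary laws. If $t+\ell>M$, the product stops at $M$, the middle factor is absent and there is no conditioning on $\bs^{t+\ell}$. The last two factors have mean one, and so does $e^{\mathcal I-\mathcal I_t}$. By \eqref{eq:tail} and Lemma \ref{lem:sampler}(a),(c), we get $\|\mathcal I-\mathcal I_t\|_2\le C\ell$.

The variable $\E[\mathcal I_t|\bxip,\bS]$ does not depend on $\mathcal W$, and it lies in $[0,CN^2]$ by Lemma \ref{lem:sampler}(d). In computing $\E[\mathcal I_t|\mathcal G_t]$, replace the conditional law of $\bs^{t+\ell}$ by $\pi_{\bxip}$. The result is $\mathcal G_{t-1}$-measurable, and the error is at most $CN^3\rho^\ell\le C$. Hence $|\E[\mathcal I_t|\mathcal G_t]-\E[\mathcal I_t|\mathcal G_{t-1}]|\le C$, and the claim follows.
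\end{proof}

\begin{lemma}\label{lem:conc}
For every $A$, $\ \sup_{M\le AN}\int_0^AV(M,h)\,dh\to0$.
\end{lemma}

\begin{proof}
Let $e_h=|\bxip-\bb_h|^2/N$. It\^o's formula gives
\[
\mathcal I(h)-\mathcal I(h+\epsilon)=\frac N2\int_h^{h+\epsilon}e_u\,du+\int_h^{h+\epsilon}(\bxip-\bb_u)\cdot dB_u .
\]
The stochastic integral has variance at most $4N\epsilon$. Since $\bb_h$ is a martingale in the filtration of the data, $\E|\bb_u-\bb_h|^2/N=\bar q(u)-\bar q(h)$ for $u\ge h$. With Lemma \ref{lem:var}, for $\epsilon\le1$,
\[
\E|e_h-\E e_h|\le\frac{C\log N}{\epsilon\sqrt N}+C\sqrt{\bar q(h+\epsilon)-\bar q(h)} .
\]
The same bound holds for $\E\big||\bb_h|^2/N-\bar q\big|$, because $\E[e_h|\bS,U_h]=1-|\bb_h|^2/N$. By the Nishimori identity, \eqref{eq:immse} and \eqref{eq:thermal},
\begin{equation}\label{eq:V}
V\le\E\big||\bb_h|^2/N-\bar q\big|+C(\partial_h\bar q/N)^{1/4}.
\end{equation}
As $\bar q$ is nondecreasing with values in $[0,1]$, the integral over $[0,A]$ is at most $C(\epsilon^{-1}N^{-1/2}\log N+\sqrt\epsilon+N^{-1/4})$. Take $\epsilon=N^{-1/3}$.
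\end{proof}

\begin{lemma}\label{lem:scalar}
We have $\beta_0>0$, $\beta_1\ge0$, $\max|K|<1$ and $\sigma^2>1$. The function $R$ is concave with $R'>0$ on $[0,1]$, and $\varphi$ is strictly increasing and strictly concave. For $h\ge0$, the function $g_h$ has a unique maximizer $m(\gamma,h)$, which is the largest solution of $q=\varphi(h+\gamma R(q))$. It is jointly continuous, and $m(\gamma,0)>0$ if and only if $\gamma R'(0)>1$.
\end{lemma}

\begin{proof}
For the Gibbs sampler, $\beta_1=a\rho/(1-\rho^2)$ and $\beta_0=1-a\frac{1+\rho^2}{1-\rho^2}\ge1-\frac{1+\beta^2}{1+\beta}>0$. For Glauber dynamics,
\begin{equation}\label{eq:b01}
\beta_0=\coth\Delta-a\coth a\Delta,\qquad2\beta_1=\frac a{\sinh a\Delta}-\frac1{\sinh\Delta}.
\end{equation}
Both are positive, since $u\coth u$ increases and $u/\sinh u$ decreases. So $K=f_rJ$ has nonnegative Fourier coefficients. It follows that $|K|\le K(0)<1$ and $\oint K^p>0$ for all $p\ge1$. Therefore
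\[
\log\sigma^2=\sum_{p\ge1}\frac1p\oint K^p>0,\qquad R'(q)=\oint\frac{K^2}{(1-(1-q)K)^2}=\sum_{p\ge0}(p+1)(1-q)^p\oint K^{p+2},
\]
and $R'$ is positive and decreasing.

The concavity of $\varphi$ is known \cite{DAM} and can be seen as follows. The function $1/\cosh$ is the characteristic function of a centered variable $\zeta$ of variance one. A Gaussian shift gives
\[
1-\varphi(h)=e^{-h/2}\,\E\frac1{\cosh(\sqrt hz)}=\E e^{-h(1+\zeta^2)/2}.
\]
This also shows that $\varphi(0)=0$, $\varphi'(0)=1$ and $\varphi<1$.

Finally, $g_h'(q)=\frac\gamma2R'(q)[\varphi(h+\gamma R(q))-q]$. The bracket is strictly concave, nonnegative at $0$ and negative at $1$. For $h=0$ it vanishes at $0$ with slope $\gamma R'(0)-1$. This identifies the maximizer, and its continuity follows from its uniqueness.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dual}]
Let $\Omega=\sum_{\bS}P_0(\bS)e^{\mathcal H(\bm1,\bS)}$. By gauge symmetry, $\tilde\PP(\bxi,\bS)=2^{-N}P_0(\bS)e^{\mathcal H(\bxi,\bS)}/\Omega$ is a probability law, and its posterior is $G$. By Lemma \ref{lem:sampler}, $\E\mathcal H(\bxip,\bS)/M$ tends to $(\beta_0+2\beta_1\rho)/2a=\frac12\oint\theta$. Hence
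\begin{equation}\label{eq:KLd}
0\le\KL(\PP\|\tilde\PP)=M\,\E\log L-\E\mathcal H+\log\Omega+O(1)=\log\Omega-\frac M2\log\sigma^2+o(N).
\end{equation}
For $t_1\le\dots\le t_{2p}$, the $P_0$-mean of $s_i^{t_1}\cdots s_i^{t_{2p}}$ is $r^{(t_2-t_1)+\dots+(t_{2p}-t_{2p-1})}$, and odd moments vanish. This is one of the nonnegative terms in Wick's formula for a Gaussian vector with covariance $\mathsf C=(r^{|\mu-\mu'|})$. (The comparison is a special case of Newman's Gaussian inequality \cite{New}.) The polynomial $\mathcal H(\bm1,\cdot)$ has nonnegative coefficients, so $\Omega$ increases if the spins are replaced by such Gaussian vectors. With $\mathsf J$ the Toeplitz matrix of symbol $J$, we obtain
\[
\log\Omega\le\frac12\sum_{p\ge1}\frac{\tr(\mathsf C\mathsf J)^p}p\le\frac{M+1}2\sum_{p\ge1}\frac1p\oint K^p=\frac{M+1}2\log\sigma^2 .
\]
In the second step we extended the sums over inner indices to $\mathbb Z$, all entries being nonnegative.

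Thus $\KL(\PP\|\tilde\PP)=o(N)$ and $\log\Omega=\frac M2\log\sigma^2+o(N)$. By the chain rule, $\KL(\PP\|\tilde\PP)$ is the sum of $\E\KL(\hat P\|G)$ and of the relative entropy of the laws of $\bS$. The latter equals $\E\log Z+N\log2+\log\Omega-\E\log\sum_{\bxi}e^{\mathcal H}$. Both terms are nonnegative, hence $o(N)$, and Theorem \ref{thm:1} concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
A superscript $\Delta$ refers to the $\lfloor T/\Delta\rfloor+1$ snapshots, whose load is $\gamma/\Delta$. Symbols without it refer to the trajectory and to \eqref{eq:H0}. The function $R=2H'$ is concave with $R'>0$, so the statements of Lemma \ref{lem:scalar} on $g_h$ still hold.

From $\theta^\Delta=Jf_\rho/a$ and \eqref{eq:b01} we get, as $\Delta\to0$,
\[
\theta^\Delta(\Delta\omega)\to\frac{1-a^2}{a^2+\omega^2},\qquad|\theta^\Delta(\Delta\omega)|\le\frac C{1+\omega^2}\quad\text{for }|\omega|\le\pi/\Delta .
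\]
Also $1+\theta^\Delta=(1-K)^{-1}\ge\frac12$. We use dominated convergence and the identity $\frac1{2\pi}\int_{\mathbb R}\log\frac{c^2+\omega^2}{a^2+\omega^2}d\omega=c-a$ for $c>0$. They give $H^\Delta/\Delta\to H$ and $R^\Delta/\Delta\to R$ uniformly on $[0,1]$. So $g_h^\Delta\to g_h$ uniformly, and the maximizers converge.

The difference $N(F-F^\Delta)$ is the mean relative entropy of the path, given the snapshots and $U_h$, with respect to the free path given the snapshots. By convexity it increases if we also condition on $\bxip$. It then becomes the relative entropy of the path given $\bxip$ minus that of the snapshots given $\bxip$. With $c_i$ the flip rates, the former is
\[
T\,\E\sum_i\Big[c_i\log(2c_i)-c_i+\frac12\Big]=T\Big(\frac{\beta^2}{4a}+o(1)\Big)=T\big(H(1)+o(1)\big).
\]
By Lemma \ref{lem:sampler}(c),
\[
0\le F-F^\Delta\le\gamma\big(H(1)-H^\Delta(1)/\Delta\big)+o(1).
\]
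Letting $N\to\infty$ and then $\Delta\to0$ shows that $F\to\max g_h$ for all $h\ge0$. Hence \eqref{eq:qh} holds for the trajectory.

For $h>0$, the quantity $\E|\bb_h-\bb_h^\Delta|^2/N=\bar q-\bar q^\Delta$ vanishes in the same double limit. So $|\bb_h|^2/N$ inherits the concentration of $|\bb^\Delta_h|^2/N$. Inequality \eqref{eq:V} is valid for any data, and it gives $\int_0^AV\,dh\to0$. Step 2 of the proof of Theorem \ref{thm:1} then yields $|Q|\le m+o(1)$ at $h=0$. Conversely, by monotonicity $\liminf\E\mv{Q^2}\ge(m^\Delta)^2$, which tends to $m^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Let $u_\mu=Q(\bs^\mu,\bxip)$ and $\bu=(u_0,\dots,u_M)$. We first find the limit of $|\bu|^2$. It is classical that $N^{1/4}u_0$ converges in law to $X_0$ \cite{EN}. All its moments are bounded, because $u_0$ is within a Gaussian error of variance $1/N$ of $\tau/\sqrt N$, whose density is proportional to $e^{-N(t^2/2-\log\cosh t)}$. In particular $\sum_\mu\E u_\mu^4\to0$, so $\max_\mu|u_\mu|\to0$ in probability. For $k=\infty$, Chebyshev's inequality gives $|\bu|^2\to\alpha\E X_0^2$.

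In one Gibbs step from overlap $u$, the new overlap is an average of $N$ conditionally independent signs with mean $\tanh(u+z/\sqrt N)$. Locally uniformly in $X=N^{1/4}u$, the increment of $X$ therefore has mean $(-X^3/3+o(1))/\sqrt N$, second moment $(2+o(1))/\sqrt N$ and fourth moment $O(1/N)$. These are the conditions for the convergence of a Markov chain to a non-explosive diffusion \cite[Section 11.2]{SV}, with $\sqrt N$ steps per unit time. For finite $k$, it follows that $|\bu|^2$ converges in law to $\int_0^\alpha X_{kt}^2dt$.

It remains to prove that $|Q(\bxi,\bxip)|-\varphi(|\bu|^2)\to0$ in probability. We condition on $\bu$, which is independent of $\bxip$. By tightness we may consider a deterministic sequence with $\max|u_\mu|\to0$ and $|\bu|^2\to W$. The likelihood depends on the examples only through $\bu$. So, given $(\bxip,\bu)$, they are independent and uniform on the slices $\{Q(\bs^\mu,\bxip)=u_\mu\}$.

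Let $\Pi$ be the law under which $\bxip$ is uniform and, given $\bxip$, all the $s_i^\mu$ are independent with means $u_\mu\hat\xi_i$. Our conditional law is $\Pi$ conditioned on these slices. Their probability is at least $(N+1)^{-M-1}=e^{-o(N)}$, because each binomial variable is at its mode. Events of $\Pi$-probability $e^{-cN}$ are therefore negligible.

Write $\bs_i=(s_i^\mu)_\mu$. Under $\Pi$ the pairs $(\hat\xi_i,\bs_i)$ are i.i.d., and
\[
b_i:=\E_\Pi[\hat\xi_i|\bS]=\tanh\Big(\sum_\mu s_i^\mu\operatorname{artanh}u_\mu\Big).
\]
By the CLT, $\E_\Pi b_i^2=\E_\Pi b_i\hat\xi_i\to\varphi(W)$. In each of the following limits, a deviation of fixed size has $\Pi$-probability at most $e^{-cN}$ for large $N$:
\begin{itemize}
\item[(i)] $|\bb|^2/N\to\varphi(W)$;
\item[(ii)] $Q(\bw,\bxip-\bb)\to0$, for any given rule, possibly randomized, that produces $\bw\in[-1,1]^N$ from $\bS$;
\item[(iii)] $\|\Sigma-I-\bu\bu^{\mathsf T}\|_{\rm op}\to0$, where $\Sigma=N^{-1}\sum_i\bs_i\bs_i^{\mathsf T}$.
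\end{itemize}
Items (i) and (ii) follow from Hoeffding's inequality, applied conditionally on $(\bS,\bw)$ in (ii). For (iii), the $\bs_i$ are uniformly sub-Gaussian with second moment matrix $I+\bu\bu^{\mathsf T}-\operatorname{diag}(u_\mu^2)$. It suffices to apply Bernstein's inequality on a $\frac14$-net of the sphere, of size at most $9^{M+1}=e^{o(N)}$.

Let $\tilde{\bu}$ minimize $\|\Sigma-I-\tilde{\bu}\tilde{\bu}^{\mathsf T}\|_{\rm op}$, and put $\tilde b_i=\tanh(\tilde{\bu}\cdot\bs_i)$. These are functions of $\bS$ alone. By (iii), $|\tilde{\bu}\mp\bu|\to0$ for a suitable sign, and then
\[
|\tilde{\bb}\mp\bb|^2/N\le\|\Sigma\|_{\rm op}\,|\tilde{\bu}\mp\operatorname{artanh}\bu|^2\to0 .
\]
Removing the conditioning on $\bu$, we have shown that under the true law, in probability,
\[
|\tilde{\bb}|^2/N-\varphi(|\bu|^2)\to0,\qquad|Q(\bw,\bxip)|-|Q(\bw,\tilde{\bb})|\to0 .
\]
The choice $\bw=\tilde{\bb}$ gives $|Q(\tilde{\bb},\bxip)|-|\tilde{\bb}|^2/N\to0$. By the Nishimori identity the same holds with the student pattern $\bxi$ in place of $\bxip$. The choice $\bw=\bxi$ then completes the proof.
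\end{proof}

\end{document}
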